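# HÖLDER TILT STABILITY OF SMOOTH PROGRAMS: A THIRD-ORDER CRITERION AND THE ATTAINABLE ORDERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finite-dimensional programs with $C^\infty$ data, we determine which numbers in $(0,1]$ occur as the best Hölder order of tilt stability. They form the set $\{1,\frac12\}\cup(0,\frac13]$ under the linear independence constraint qualification, $\{1,\frac12\}\cup(0,\frac37]$ for nondegenerate semidefinite programs, and all of $(0,1]$ under the Mangasarian–Fromovitz constraint qualification. In the first two settings, provided that the tilted problems have unique local solutions, a pointbased third-order condition characterizes tilt stability of order $\frac12$. For convex quadratic data satisfying the Slater condition, this uniqueness alone implies Lipschitz tilt stability.

**Key words.** Hölder tilt stability, third-order condition, constraint qualification, semidefinite programming

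**AMS subject classifications.** 90C31, 49K40, 90C22

## 1. Introduction

Let $f$ be a proper lower semicontinuous function on a Euclidean space $X$. Write $f_v:=f-\langle v,\cdot\rangle$ for $v\in X$, and let $B[\bar x,r]$ denote a closed ball. Poliquin and Rockafellar [14] called a local minimizer tilt-stable if it moves in a unique and Lipschitz way when $f$ is replaced by $f_v$. Zheng and Ng [16] introduced the Hölder version.

**Definition 1.1.** A point $\bar x\in\operatorname{dom}f$ is *continuously tilt-stable* if there is $r>0$ such that, for all $v$ near $0$, the function $f_v$ has exactly one minimizer $M(v)$ over $B[\bar x,r]$, and $M(0)=\bar x$. It is *tilt-stable of order* $p>0$ if moreover, for some $\ell>0$,
$$\|M(v)-M(v')\|\le \ell\|v-v'\|^p\quad\text{for all }v,v'\text{ near }0 .$$

By compactness $M$ is continuous, and its germ at $0$ does not depend on $r$. The following is contained in [16, Theorem 5.3 and Corollary 5.4].

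**Theorem I.** *Let $\bar x$ be continuously tilt-stable, $p>0$ and $q=1+\frac1p$. Then $\bar x$ is tilt-stable of order $p$ if and only if there is $\kappa>0$ with*
$$\kappa\|x-M(v)\|^q\le f_v(x)-f_v(M(v))\quad\text{for all }(x,v)\text{ near }(\bar x,0).$$
*If this holds with $p>1$, then $M$ is constant near $0$.*

**Definition 1.2.** The *tilt exponent* of $\bar x$ is the supremum of all $p\in(0,1]$ such that $\bar x$ is tilt-stable of order $p$. It is $0$ if there is no such $p$.

The functions $|x|^q$ show that every number in $(0,1]$ is a tilt exponent, but they do so by building a fractional power into the data. We ask which tilt exponents occur for *smooth* programs. Thus $f=\varphi+\delta_C$, where $\delta_C$ is the indicator function of
$$C=\{x:\ g_i(x)\le0\ (1\le i\le m),\ h(x)=0\}\tag{NLP}$$
or of
$$C=\{x:\ H(x)\succeq0,\ h(x)=0\}.\tag{SDP}$$
Here $h$ is vector valued, $H(x)$ is a symmetric matrix, and **all data are $C^\infty$**.

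We write LICQ and MFCQ for the linear independence and Mangasarian–Fromovitz constraint qualifications at $\bar x$. Under LICQ, an active inequality is *weakly active* if its multiplier is zero, and *strongly active* otherwise. Nondegeneracy for (SDP) is recalled in section 2.

**Theorem II.** *The positive tilt exponents occurring in each of the following classes are exactly those listed.*

| | Class | Positive tilt exponents |
|---|---|---|
| (a) | convex quadratic objective and inequality constraints, Slater condition | $\{1\}$ |
| (b) | (NLP), LICQ, no weakly active constraint | $\{1,\frac13,\frac15,\frac17,\dots\}$ |
| (c) | (NLP), LICQ, one weakly active constraint | $\{1,\frac12,\frac13,\frac14\}\cup(0,\frac15]$ |
| (d) | (NLP) with LICQ; also (NLP) with linear constraints | $\{1,\frac12\}\cup(0,\frac13]$ |
| (e) | nondegenerate (SDP) | $\{1,\frac12\}\cup(0,\frac37]$ |
| (f) | (NLP), MFCQ | $(0,1]$ |

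*Each listed value occurs with at most four variables, and each rational one occurs with polynomial data.*

So Hölder tilt stability improves itself. Under LICQ, any order above $\frac12$ implies order $1$, and any order above $\frac13$ implies order $\frac12$. For nondegenerate semidefinite programs the second threshold is $\frac37$. Under MFCQ alone there is no such improvement.

The gaps in (d) and (e) come from a pointbased criterion. Zheng and Ng observed that the generalized Hessian test for $p=1$ had no counterpart for other orders. For continuously tilt-stable points in classes (d) and (e), Theorem 3.1 gives one for $p=\frac12$. In class (d) it reads
$$\nabla^2L(\bar x)[w-w',w-w']=0\ \Longrightarrow\ \nabla^3L(\bar x)[w-w',w-w',w+w']>0\tag{1.1}$$
for all distinct $w,w'$ in the critical cone, where $L$ is the Lagrangian.

The case $p=1$ has been studied extensively. Second-order characterizations are given in [12] under LICQ, in [11] for nondegenerate conic programs, and in [7] under weaker qualifications; see also [2, 13]. Hölder tilt stability of general functions is developed in [16, 17]. The upper Hölder estimates for minimizers in [6, 10] compare a perturbed solution with the reference solution, whereas Definition 1.1 compares two perturbed solutions. For a dichotomy concerning Łojasiewicz exponents of unconstrained analytic functionals, see [1].

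Two special cases of Theorem II are essentially classical. Without constraints, (b) reflects the estimates for convex functions of finite type in [4]. With linear constraints, (a) follows from Robinson's theory of polyhedral multifunctions [15]. To our knowledge, the remaining assertions and the third-order criterion are new.

Section 2 reduces the subdifferential to a smooth model on a cone. Section 3 proves the criterion and the restrictions in (d) and (e). Section 4 treats (b) and (c), section 5 treats (a), and section 6 realizes all the listed values.

## 2. Preliminaries

In sections 2–5, $\bar x$ is continuously tilt-stable, and $p$ and $q$ are related by $q=1+\frac1p$. The mapping $M$ is monotone. By Theorem I and the Cauchy–Schwarz inequality, $\bar x$ is tilt-stable of order $p$ if and only if, for some $\kappa>0$,
$$\langle v-v',M(v)-M(v')\rangle\ge\kappa\|M(v)-M(v')\|^q\quad\text{for all }v,v'\text{ near }0.\tag{2.1}$$

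In sections 2–4 we assume that $C=G^{-1}(P)$ near $\bar x$, where $G$ is a $C^\infty$ local diffeomorphism with $G(\bar x)=0$ and $P$ is of one of two types:

- **(P)** $P$ is a polyhedral cone;
- **(S)** $P=\mathbb S^m_+\times\mathbb R^l\times\{0\}$, where $\mathbb S^m_+$ is the positive semidefinite cone.

Linear constraints are of type (P), with $G(x)=x-\bar x$. So are constraints satisfying LICQ, since the active constraint functions can be completed to a coordinate system.

For (SDP), choose a basis in which $H(\bar x)=\operatorname{diag}(0,H_{22}(\bar x))$ with $H_{22}(\bar x)\succ0$. Near $\bar x$, the condition $H\succeq0$ is equivalent to $H_0:=H_{11}-H_{12}H_{22}^{-1}H_{21}\succeq0$. *Nondegeneracy* means that the derivative of $(H_0,h)$ at $\bar x$ is onto (cf. [3]). Completing $(H_0,h)$ to a coordinate system gives type (S).

Let $P^*:=\{\lambda:\langle\lambda,y\rangle\ge0\ \forall y\in P\}$ and $\Gamma:=\{(y,\lambda)\in P\times P^*:\langle\lambda,y\rangle=0\}$. The mapping
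$$\Phi(y,\lambda):=\big(x,\ \nabla\varphi(x)-\nabla G(x)^*\lambda\big),\qquad x=G^{-1}(y),$$
is a local diffeomorphism, is affine in $\lambda$, and carries $\Gamma$ locally onto $\operatorname{gph}\partial f$. Define $\bar\lambda$ by $\Phi(0,\bar\lambda)=(\bar x,0)$, and put $L:=\varphi-\langle\bar\lambda,G\rangle$.

The first lemma is a variant of arguments in [14] and [16, Theorem 5.7].

**Lemma 2.1.** *Near $(\bar x,0)$, one has $v\in\partial f(x)$ if and only if $x=M(v)$. In particular, $\operatorname{gph}\partial f$ is monotone near $(\bar x,0)$.*

*Proof.* The "if" part is Fermat's rule. Let $(x,v)=\Phi(y,\lambda)\in\operatorname{gph}\partial f$ be near $(\bar x,0)$, and let $x'\in C$ be near $\bar x$. Since $\langle\lambda,G(x')\rangle\ge0=\langle\lambda,G(x)\rangle$, Taylor's formula for $\varphi-\langle\lambda,G\rangle$ gives
$$\varphi(x')-\varphi(x)\ge\langle v,x'-x\rangle-\sigma\|x'-x\|^2$$
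with a fixed $\sigma>0$. Hence $\langle v-v',x-x'\rangle\ge-2\sigma\|x-x'\|^2$ on $\operatorname{gph}\partial f$ near $(\bar x,0)$.

The mapping $v'\mapsto v'+3\sigma M(v')$ is continuous and injective. By invariance of domain, $v+3\sigma x=v'+3\sigma M(v')$ for some $v'$, which tends to $0$ as $(x,v)\to(\bar x,0)$. With $x'=M(v')$ we obtain $-3\sigma\|x-x'\|^2\ge-2\sigma\|x-x'\|^2$. Thus $x=x'$ and $v=v'$. ∎

We now define a Euclidean space $Z$, a closed convex cone $K\subset Z$ with nonempty interior, and smooth mappings $y(\cdot),\lambda(\cdot)$ on $Z$.

In type (P), let $K:=P\cap\bar\lambda^\perp$, $Z:=\operatorname{span}K$, $y(z):=z$ and $\lambda(z):=\bar\lambda$.

In type (S), write $\bar\lambda=(\bar\Lambda,0,\bar\mu)$ and choose an orthonormal basis with $\bar\Lambda=\operatorname{diag}(0_k,\bar W)$, $\bar W\succ0$. Let $Z$ consist of all $z=(R,w,\Theta)\in\mathbb S^k\times\mathbb R^l\times\mathbb R^{(m-k)\times k}$, let $K:=\{z:R\succeq0\}$, and put
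$$U:=\begin{pmatrix}I&0\\ \Theta&I\end{pmatrix},\qquad y(z):=\big(U\operatorname{diag}(R,0)U^{\top},w,0\big),\qquad \lambda(z):=\big(U^{-\top}\bar\Lambda U^{-1},0,\bar\mu\big).$$

In both types set $(x(z),v(z)):=\Phi(y(z),\lambda(z))$. This pair equals $(\bar x,0)$ at $z=0$ and belongs to $\operatorname{gph}\partial f$ for $z\in K$ near $0$. The next lemma shows that these pairs control the whole graph.

**Lemma 2.2.** *There is a smooth mapping $\pi$ into $Z$, defined near $(\bar x,0)$ and vanishing at that point, such that for each $(x,v)\in\operatorname{gph}\partial f$ near $(\bar x,0)$ the point $z=\pi(x,v)$ satisfies*
$$z\in K,\qquad x(z)=x,\qquad 2v-v(z)\in\partial f(x).$$

*Proof.* Let $(y,\lambda)\in\Gamma$ be near $(0,\bar\lambda)$. It suffices to find $z\in K$, given by a smooth formula in $(y,\lambda)$, with $y(z)=y$ and $(y,2\lambda-\lambda(z))\in\Gamma$.

Type (P) is the usual polyhedral reduction (cf. [5, section 2E]). Let $e_1,\dots,e_s$ generate $P$. If $\langle\bar\lambda,e_i\rangle>0$, then $\lambda$ and $2\lambda-\bar\lambda$ are both positive on $e_i$. Otherwise $\langle2\lambda-\bar\lambda,e_i\rangle=2\langle\lambda,e_i\rangle\ge0$. Hence $y\in K$ and $(y,2\lambda-\bar\lambda)\in\Gamma$. Take for $z$ the orthogonal projection of $y$ onto $Z$.

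In type (S), write $y=(Y,w,0)$ and $\lambda=(\Lambda,0,\mu)$. Put $W:=\Lambda_{22}\succ0$, $\Theta:=-W^{-1}\Lambda_{21}$ and $z:=(Y_{11},w,\Theta)$. Then $\Lambda=U^{-\top}\operatorname{diag}(S,W)U^{-1}$ for some $S\succeq0$. The matrix $U^{-1}YU^{-\top}$ is positive semidefinite and orthogonal to $\operatorname{diag}(S,W)$. It therefore equals $\operatorname{diag}(Y_{11},0)$, and $\langle Y_{11},S\rangle=0$. Thus $z\in K$ and $y(z)=y$. The matrix part of $2\lambda-\lambda(z)$ is $U^{-\top}\operatorname{diag}(2S,2W-\bar W)U^{-1}$, which is positive semidefinite and orthogonal to $Y$. ∎

Define
$$D(z,z'):=\langle v(z)-v(z'),x(z)-x(z')\rangle,\qquad Q_z(\zeta):=\langle\nabla v(z)\zeta,\nabla x(z)\zeta\rangle .$$
Let $(x,v),(x',v')\in\operatorname{gph}\partial f$ be near $(\bar x,0)$, with images $z,z'$ under $\pi$. Monotonicity, applied to $(x,2v-v(z))$ and $(x',2v'-v(z'))$, gives
$$D(z,z')\le2\langle v-v',x-x'\rangle.\tag{2.2}$$
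Taylor expansion about the midpoint gives, for all $z,z'$ near $0$ and $\zeta=z-z'$,
$$D(z,z')=Q_{(z+z')/2}(\zeta)+O(\|\zeta\|^4)=\tfrac12\big(Q_z(\zeta)+Q_{z'}(\zeta)\big)+O(\|\zeta\|^4).\tag{2.3}$$
Since $D\ge0$ on $K\times K$ near the origin, and $K$ is the closure of its interior, it follows that
$$Q_z(\zeta)\ge0\quad\text{for all }z\in K\text{ near }0\text{ and all }\zeta\in Z.\tag{2.4}$$

To each $a$ in the dual cone $K^*\subset Z$ we attach a subspace $V(a)$. In type (P), let $V(a):=\operatorname{span}(K\cap a^\perp)$. In type (S), identify $a$ with a matrix in $\mathbb S^k_+$ and let $V(a):=\{\zeta:a\zeta_Ra=0\}$, where $\zeta_R$ is the first component of $\zeta$.

**Lemma 2.3.** *Let $a\in K^*$, and let $y_n,y_n'\in K$ satisfy $y_n-y_n'\to\zeta\notin V(a)$. After passing to a subsequence and possibly interchanging the two sequences, there is a bounded sequence $\{e_n\}$ with $y_n-e_n\in K$ and $\inf_n\langle a,e_n\rangle>0$.*

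*Proof.* In type (P), let $F:=K\cap a^\perp$. Since $d(y_n,F)+d(y_n',F)\ge d(y_n-y_n',V(a))$, we may assume that $d(y_n,F)\ge c>0$. Let $\hat y_n$ be the projection of $y_n$ onto $F$, and put $e_n:=c(y_n-\hat y_n)/d(y_n,F)$. Then $y_n-e_n\in K$ by convexity. Hoffman's error bound [9] gives $c'>0$ with $\langle a,y\rangle\ge c'd(y,F)$ on $K$. Hence $\langle a,e_n\rangle\ge cc'$.

In type (S), let $R_n$ be the first component of $y_n$, and let $\Pi_n$ be its spectral projection for the eigenvalues larger than $1$. Put $N_n:=R_n(I-\Pi_n)$ and $e_n:=(N_n+\Pi_n,0,0)$. Then $\{e_n\}$ is bounded and $y_n-e_n\in K$. Define the primed objects likewise.

If the conclusion fails, then $\langle a,e_n\rangle\to0$ and $\langle a,e_n'\rangle\to0$. The matrices $a,N_n,\Pi_n,N_n',\Pi_n'$ are bounded and positive semidefinite, so $aN_n$, $a\Pi_n$, $N_n'a$ and $\Pi_n'a$ all tend to $0$. Passing to the limit in
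$$a(I-\Pi_n)(R_n-R_n')(I-\Pi_n')a=aN_n(I-\Pi_n')a-a(I-\Pi_n)N_n'a$$
gives $a\zeta_Ra=0$, a contradiction. ∎

## 3. A third-order criterion and two gaps

Let
$$\mathcal N:=\{\zeta\in Z:\ Q_0(\zeta)=0,\ \nabla x(0)\zeta\ne0\}.$$
For $\zeta\in\mathcal N$, let $a_\zeta$ be the gradient at $0$ of $z\mapsto Q_z(\zeta)$. By (2.4), $a_\zeta\in K^*$. The condition
$$\zeta\notin V(a_\zeta)\quad\text{for every }\zeta\in\mathcal N\tag{3.1}$$
involves only derivatives of the data at $\bar x$ of order at most three.

**Theorem 3.1.** *Let $\bar x$ be continuously tilt-stable, with constraints of type (P) or (S).*

(i) *If $\mathcal N=\emptyset$, then $\bar x$ is tilt-stable of order $1$.*

(ii) *If $\mathcal N\ne\emptyset$ and (3.1) holds, then $\bar x$ is tilt-stable of order $\frac12$ and of no larger order.*

(iii) *If (3.1) fails, then the tilt exponent is at most $\frac13$ in type (P) and at most $\frac37$ in type (S).*

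*Consequently, $\bar x$ is tilt-stable of order $\frac12$ if and only if (3.1) holds.*

*Proof.* We begin with the stability assertions. Let $j\in\{1,2\}$, and suppose that $\bar x$ is not tilt-stable of order $1/j$. Then there are $v_n,v_n'\to0$ with
$$t_n:=\|M(v_n)-M(v_n')\|>0,\qquad\|v_n-v_n'\|=o(t_n^{\,j}).$$
Let $z_n:=\pi(M(v_n),v_n)$, and define $z_n'$ likewise. Since $\pi$ is Lipschitz, $\zeta_n:=(z_n-z_n')/t_n$ is bounded, and we may assume that $\zeta_n\to\zeta$. From $\|x(z_n)-x(z_n')\|=t_n$ we get $\|\nabla x(0)\zeta\|=1$. By (2.2)–(2.4),
$$Q_{z_n}(\zeta_n)=o(t_n^{\,j-1}),\qquad Q_{z_n'}(\zeta_n)=o(t_n^{\,j-1}).\tag{3.2}$$
Hence $\zeta\in\mathcal N$. For $j=1$ this proves (i).

Now let $j=2$ and suppose that (3.1) holds. Apply Lemma 2.3 to $a_\zeta$, $z_n/t_n$ and $z_n'/t_n$. By the symmetry of (3.2), we may assume that $z_n-t_ne_n\in K$, where $\{e_n\}$ is bounded and $\langle a_\zeta,e_n\rangle\ge c>0$. By (2.4), the mean value theorem and (3.2),
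$$0\le Q_{z_n-t_ne_n}(\zeta_n)=Q_{z_n}(\zeta_n)-t_n\langle a_\zeta,e_n\rangle+o(t_n)\le-ct_n+o(t_n),$$
which is impossible. Thus (3.1) implies order $\frac12$.

For the upper bounds, let $\bar x$ be tilt-stable of order $p$ and let $\zeta\in\mathcal N$. Suppose that $z_t\to0$ as $t\downarrow0$ and that $z_t\pm t\zeta\in K$. The points $x(z_t\pm t\zeta)$ are at distance $(2+o(1))t\|\nabla x(0)\zeta\|$ from each other. Therefore Lemma 2.1, (2.1) and (2.3) yield
$$t^{q-2}=O\big(\langle a_\zeta,z_t\rangle+\|z_t\|^2+t^2\big).\tag{3.3}$$
We use three choices of $z_t$.

First, since $\operatorname{int}K\neq\emptyset$, there is $\omega$ with $\omega\pm\zeta\in K$. The choice $z_t=t\omega$ gives $q\ge3$, which completes (ii).

Second, let $\zeta\in V(a_\zeta)$ in type (P). Write $\zeta=\omega-\omega'$ with $\omega,\omega'\in K\cap a_\zeta^\perp$. The choice $z_t=t(\omega+\omega')$ gives $q\ge4$, that is, $p\le\frac13$.

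Third, let $\zeta\in V(a_\zeta)$ in type (S). Let $\Pi$ be the orthogonal projection onto the range of $a_\zeta$, so that $\Pi\zeta_R\Pi=0$. Put $\rho:=\|\zeta_R\|$ and
$$z_t:=(R_t,0,0),\qquad R_t:=t^{2/3}(I-\Pi)+2\rho^2t^{4/3}\Pi .$$
For $\xi\in\ker\Pi$ and $\eta\in\operatorname{ran}\Pi$, the quadratic form of $R_t\pm t\zeta_R$ at $\xi+\eta$ is at least
$$(t^{2/3}-\rho t)\|\xi\|^2-2\rho t\|\xi\|\|\eta\|+2\rho^2t^{4/3}\|\eta\|^2 .$$
This is nonnegative once $\rho t\le\frac12t^{2/3}$, so $z_t\pm t\zeta\in K$. The right side of (3.3) is now $O(t^{4/3})$. Hence $q\ge\frac{10}3$, that is, $p\le\frac37$. ∎

In type (P) the criterion can be expressed through the Lagrangian and the critical cone $\mathcal C:=\nabla G(\bar x)^{-1}K$, which is the set of tangent vectors to $C$ at $\bar x$ orthogonal to $\nabla\varphi(\bar x)$.

**Corollary 3.2.** *Let $\bar x$ be a continuously tilt-stable point of (NLP), and suppose that LICQ holds or that the constraints are linear. Then $\bar x$ is tilt-stable of order $\frac12$ if and only if (1.1) holds for all distinct $w,w'\in\mathcal C$.*

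*Proof.* Here $v(z)=\nabla L(x(z))$, so $Q_z(\zeta)=\nabla^2L(x(z))[\nabla x(z)\zeta,\nabla x(z)\zeta]$. The mapping $\nabla x(0)$ is an isomorphism of $Z$ onto $T:=\operatorname{span}\mathcal C$ taking $K$ to $\mathcal C$. Let $\zeta\in\mathcal N$ and $\omega\in Z$ have images $d$ and $w$. Then
$$\langle a_\zeta,\omega\rangle=\nabla^3L(\bar x)[d,d,w]+2\nabla^2L(\bar x)\big[d,\nabla^2x(0)[\zeta,\omega]\big].\tag{3.4}$$
We show that the last term vanishes.

For small $\mu\perp Z$, testing on generators of $P$ shows that $K\times\{\bar\lambda+\mu\}\subset\Gamma$. As in (2.4), the form $S_\mu:=\nabla^2L(\bar x)-\langle\mu,\nabla^2G(\bar x)\rangle$ is therefore positive semidefinite on $T$. Since $S_\mu[d,d]+S_{-\mu}[d,d]=0$, we get $S_\mu[d,\cdot]=0$ on $T$ for all these $\mu$. It follows that $\nabla^2G(\bar x)[d,w]\in Z$. Differentiating $G(x(z))=z$ twice now gives $\nabla^2x(0)[\zeta,\omega]\in T$, so the last term of (3.4) is zero.

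Finally, $\zeta\in V(a_\zeta)$ if and only if $\zeta=\omega-\omega'$ for some $\omega,\omega'\in K$ with $\langle a_\zeta,\omega+\omega'\rangle=0$. Since $a_\zeta\in K^*$, condition (3.1) is equivalent to (1.1). ∎

## 4. At most one weakly active constraint

In this section LICQ holds and at most one constraint is weakly active. The equality constraints and the strongly active constraints define a manifold. Let $T$ be its tangent space at $\bar x$. Parametrize the manifold by $\chi(u)=\bar x+u+\eta(u)$, where $u\in T$, $\eta(u)\in T^\perp$ and $\eta(u)=O(\|u\|^2)$.

Put $\psi:=\varphi\circ\chi$ and $\Omega:=\chi^{-1}(C)$. Then $\nabla\psi(0)=0$. Near $0$, either $\Omega=T$, or $\Omega=\{g\le0\}$ for a smooth $g$ with $g(0)=0$ and $\nabla g(0)\ne0$.

By LICQ the multipliers depend continuously on $(x,v)$, so the strongly active constraints may be treated as equalities near $(\bar x,0)$. Hence, near that point, $v\in\partial f(x)$ if and only if
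$$x=\chi(u),\qquad u\in\Omega,\qquad\nabla\chi(u)^*v\in\nabla\psi(u)+N_\Omega(u),$$
where $N_\Omega$ is the normal cone. For $v\in T$ we have $\nabla\chi(u)^*v=v$ and $\langle v,\chi(u')-\chi(u)\rangle=\langle v,u'-u\rangle$. In particular, $\nabla\psi(u)+\nu\in\partial f(\chi(u))$ for small $\nu\in N_\Omega(u)$. By Lemma 2.1 there is $\varepsilon>0$ such that
$$\psi(u')\ge\psi(u)+\langle\nabla\psi(u)+\nu,u'-u\rangle\tag{4.1}$$
for all $u,u'\in\Omega$ near $0$ and $\nu\in N_\Omega(u)$ with $\|\nu\|\le\varepsilon$. It follows that $\nabla^2\psi\succeq0$ on $\Omega$ near $0$.

Let $E(u,u'):=\langle\nabla\psi(u)-\nabla\psi(u'),u-u'\rangle$. Near $(\bar x,0)$, if $v\in\partial f(\chi(u))$, then also $2v-\nabla\psi(u)\in\partial f(\chi(u))$. As in (2.2), any two such pairs satisfy
$$E(u,u')\le2\langle v-v',\chi(u)-\chi(u')\rangle.\tag{4.2}$$
If $\bar x$ is tilt-stable of order $p$, then (2.1) gives
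$$E(u,u')\ge\kappa\|u-u'\|^q\quad\text{for }u,u'\in\Omega\text{ near }0.\tag{4.3}$$

The set $\Omega$ need not be convex. In the next proof, the normal term in (4.1) compensates for this.

**Lemma 4.1.** *Let $k\ge2$ be an integer, and suppose that $\bar x$ is not tilt-stable of order $\frac1{k-1}$. Then there are $u_n\to0$, $t_n\downarrow0$ and unit vectors $d_n\to d$ such that $u_n$ and $u_n':=u_n+t_nd_n$ lie in $\Omega$ and*
$$E(u_n,u_n')=o(t_n^k),\qquad\nabla^j\psi(0)[d,\dots,d]=0\quad(2\le j\le k).$$

*Proof.* The hypothesis and (4.2) provide sequences with $E_n:=E(u_n,u_n')=o(t_n^k)$. Put
$$\psi_n(y):=\psi(y)-\psi(u_n)-\langle\nabla\psi(u_n),y-u_n\rangle .$$
By (4.1), $\psi_n\ge0$ on $\Omega$ near $0$, and $\psi_n(u_n')\le E_n$. For large $n$, $\|\nabla\psi_n\|\le\varepsilon/2$ on a fixed ball about $0$.

Let $y\in[u_n,u_n']$, let $\hat y$ be a nearest point to $y$ in $\Omega$, and put $\delta:=\|y-\hat y\|$. Inequality (4.1) also holds for $\psi_n$. Apply it at $u=\hat y$ with $\nu=\varepsilon(y-\hat y)/\delta$, or with $\nu=0$ if $\delta=0$. Take $u'=u_n$ and $u'=u_n'$, and average with the weights that represent $y$. This gives
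$$E_n\ge\psi_n(\hat y)+\langle\nabla\psi_n(\hat y),y-\hat y\rangle+\varepsilon\delta\ge\psi_n(\hat y)+\tfrac\varepsilon2\delta\ge|\psi_n(y)|.$$
By Taylor's formula, the polynomials
$$s\mapsto\sum_{j=2}^k\frac{s^jt_n^j}{j!}\nabla^j\psi(u_n)[d_n,\dots,d_n]$$
are therefore $o(t_n^k)$ uniformly on $[0,1]$. So are their coefficients, and the assertion follows. ∎

**Theorem 4.2.** *Suppose that LICQ holds and that $\bar x$ is tilt-stable of order $p\in(0,1]$. Then $\bar x$ is tilt-stable of order $\frac1{k-1}$ in each of the following cases:*

(i) *no constraint is weakly active, and $k$ is the largest even integer not exceeding $q$;*

(ii) *exactly one constraint is weakly active, $q<6$, and $k=\lfloor q\rfloor$.*

*Proof.* Suppose not, and take the objects of Lemma 4.1.

In case (i), $\psi(td)-\psi(0)$ is $O(|t|^{k+1})$ and is nonnegative for both signs of $t$. Since $k+1$ is odd, its Taylor coefficient of order $k+1$ vanishes too. Thus $E(0,td)=O(t^{k+2})$, which contradicts (4.3) because $q<k+2$.

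In case (ii), $2\le k\le5$ and $q<k+1$. Let $A(y):=\nabla^2\psi(y)[d,d]$. Then
$$A(sd)=O(|s|^{k-1}),\qquad E(y,y+td)=t\int_0^tA(y+sd)\,ds.$$
To contradict (4.3), it suffices to find, for all small $t$ of one sign, points $y_t\to0$ such that
$$y_t,\ y_t+td\in\Omega\qquad\text{and}\qquad A=O(|t|^{k-1})\ \text{on }[y_t,y_t+td].\tag{4.4}$$
Fix $e$ with $\langle\nabla g(0),e\rangle=-1$, and let $\rho$ be a large constant.

If $g(td)=O(t^4)$, then $y_t=\rho t^4e$ satisfies (4.4), because $k\le5$. If the leading term of $g(td)$ has degree $1$ or $3$, or has degree $2$ and a negative coefficient, then $y_t=0$ works for one sign of $t$.

There remains the case $g(td)=ct^2+O(|t|^3)$ with $c>0$. Take $y_t=\rho t^2e$. Both endpoints lie in $\Omega$, and (4.4) is immediate for $k\le3$. Let $k\in\{4,5\}$. Since $0$ minimizes $A$ locally on $\Omega$, we have $\nabla A(0)=-\alpha\nabla g(0)$ with $\alpha\ge0$.

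We claim that $\alpha=0$. Otherwise, for large $n$, the function $A_n:=\nabla^2\psi(\cdot)[d_n,d_n]$ has derivative at least $\alpha/2$ in the direction $e$ on a fixed neighborhood of $0$. The function $s\mapsto g(u_n+sd_n)$ has second derivative at least $c$ on $[0,t_n]$ and is nonpositive at both ends. So it is at most $-\frac c2s(t_n-s)$, and hence
$$u_n+sd_n-\tfrac c4s(t_n-s)e\in\Omega\qquad(0\le s\le t_n).$$
As $A_n\ge0$ on $\Omega$, this gives $A_n(u_n+sd_n)\ge\frac{\alpha c}8s(t_n-s)$. Then $E(u_n,u_n')\ge\alpha ct_n^4/48$, contrary to $E(u_n,u_n')=o(t_n^k)$.

Thus $\nabla A(0)=0$. The form $\nabla^2A(0)$ is nonnegative on an open half-space of directions, so it is positive semidefinite. Since $A(sd)=O(|s|^3)$, it vanishes at $d$, and therefore $\nabla^2A(0)[d,e]=0$. It follows that
$$A(sd+\tau e)=A(sd)+O(|\tau|s^2+\tau^2).$$
With $\tau=\rho t^2$ and $|s|\le|t|$, the right side is $O(|t|^{k-1}+t^4)$. This proves (4.4). ∎

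## 5. Convex quadratic data

**Theorem 5.1.** *Let $g_i(x)=\frac12\langle H_ix,x\rangle+\langle b_i,x\rangle+c_i$ with $H_i\succeq0$ for $0\le i\le m$. Let $\varphi=g_0$ and $C=\{x:g_i(x)\le0,\ 1\le i\le m\}$, and suppose that some $x^0$ satisfies all the constraints strictly. If $\bar x$ is continuously tilt-stable, then it is tilt-stable of order $1$.*

*Proof.* Choose $\delta>0$ such that $M(v)\in\operatorname{int}B[\bar x,r]$ for $\|v\|<\delta$. By convexity, $M(v)$ is then the unique global minimizer of $f_v$. Choose $\varepsilon>0$ with $\varepsilon\sum_{i=1}^m\|\nabla g_i\|<\delta/2$ on $B[\bar x,r]$.

Fix $v$ with $\|v\|<\delta/2$. Let $x=M(v)$, and let $\mathcal L$ be the nonempty convex set of Lagrange multipliers at $x$ for the tilted problem. Put
$$I:=\{i:\lambda_i\ge\varepsilon\text{ for some }\lambda\in\mathcal L\},\qquad J:=\{1,\dots,m\}\setminus I.$$
We claim that the subspace
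$$N_I:=\{d:\ H_0d=0,\ H_id=0\text{ and }\langle b_i,d\rangle=0\text{ for all }i\in I\}$$
is trivial.

Replace the constraints indexed by $J$ with $g_j\le-t$, and minimize $g_0-\langle v,\cdot\rangle$ over the resulting set intersected with $B[\bar x,r]$. Each point of the segment $(x,x^0]$ satisfies the tightened constraints for small $t>0$. Hence minimizers $x_t$ exist, and by uniqueness they converge to $x$ as $t\downarrow0$. In particular, the ball constraint is eventually inactive.

Since $x^0$ is a uniform Slater point, the corresponding multipliers $\lambda^t$ exist and are bounded. Their cluster points belong to $\mathcal L$. We may thus fix $t>0$ with $\lambda_j^t<\varepsilon$ for all $j\in J$. Then
$$v':=v-\sum_{j\in J}\lambda_j^t\nabla g_j(x_t)=\nabla g_0(x_t)+\sum_{i\in I}\lambda_i^t\nabla g_i(x_t)$$
has norm less than $\delta$. For small $d\in N_I$, the point $x_t+d$ is feasible and satisfies the Karush–Kuhn–Tucker conditions for $f_{v'}$, with multipliers $\lambda^t_i$ on $I$ and $0$ on $J$. Uniqueness of $M(v')$ proves the claim.

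By averaging, some $\lambda\in\mathcal L$ has $\lambda_i\ge\varepsilon/m$ for all $i\in I$. For $x'\in C\cap B[\bar x,r]$ and $d=x'-x$,
$$f_v(x')-f_v(x)=\tfrac12\Big\langle\Big(H_0+\sum_{i=1}^m\lambda_iH_i\Big)d,d\Big\rangle-\sum_{i=1}^m\lambda_ig_i(x')\ge c\Delta,$$
where $c>0$ is independent of $v$ and
$$\Delta:=\langle H_0d,d\rangle+\sum_{i\in I}\big(\langle H_id,d\rangle+|g_i(x')|\big).$$
For $i\in I$ we have $g_i(x)=0$, so $\langle b_i,d\rangle=g_i(x')-\frac12\langle x+x',H_id\rangle$. Hence $\|H_0d\|^2$, $\|H_id\|^2$ and $\langle b_i,d\rangle^2$ are bounded by a fixed multiple of $\Delta$. Since $N_I=\{0\}$ and only finitely many sets $I$ occur, so is $\|d\|^2$. This is the inequality of Theorem I with $q=2$. ∎

## 6. Realization of the exponents

The function $x^k$ has tilt exponent $\frac1{k-1}$ at $0$, both on $\mathbb R$ for even $k\ge2$ and on $[0,\infty)$ for every integer $k\ge2$. The constraint $x\ge0$ is weakly active, and it is also a nondegenerate $1\times1$ semidefinite constraint. This accounts for all the isolated values in Theorem II and for the value $1$ in (f).

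For the intervals, fix $\beta>0$ and put
$$a(s):=e^{-1/s^2}\quad(a(0):=0),\qquad b:=a^\beta .$$
If $\beta=i/j$ with positive integers $i,j$, take instead $a(s)=s^{4j}$ and $b(s)=s^{4i}$. In either case $a$ and $b$ are smooth, $b=a^\beta$, $a(s)=O(s^4)$, and $\sqrt b$ is $1$-Lipschitz near $0$.

Consider objectives of the form
$$\varphi(u,y)=\|y\|^2+u^2A(y),\qquad u\in\mathbb R,\tag{6.1}$$
with $A$ smooth and $A(0)=0$. At points near the origin where
$$8u^2\|\nabla A(y)\|^2\le A(y),\tag{6.2}$$
the mixed term in the Hessian satisfies $|4u\xi\langle\nabla A,\eta\rangle|\le A\xi^2+\frac12\|\eta\|^2$. Consequently,
$$\nabla^2\varphi(u,y)[(\xi,\eta),(\xi,\eta)]\ge A(y)\xi^2+\|\eta\|^2.\tag{6.3}$$
If $A\ge0$ on a full neighborhood of $0$, then (6.2) is automatic near the origin. Indeed, for large $\rho$,
$$0\le A\big(y-\nabla A(y)/\rho\big)\le A(y)-\|\nabla A(y)\|^2/(2\rho),$$
which is Glaeser's inequality [8].

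**Lemma 6.1.** *Let $\varphi$ be as in (6.1), let $C$ be a closed convex set containing $0$, and let $\gamma,c>0$. Suppose that (6.2) and $A(y)\ge c|u|^\gamma$ hold on $C$ near $0$. Suppose also that $C$ contains pairs $(\pm u_n,y_n)\to0$ with $u_n\ne0$ and $A(y_n)=O(|u_n|^\gamma)$. Then $0$ is tilt-stable of order $\frac1{1+\gamma}$ and of no larger order.*

*Proof.* Let $x=(u,y)$ and $x'=(u',y')$ lie in $C\cap B[0,r]$, with $r$ small. By (6.3),
$$\langle\nabla\varphi(x)-\nabla\varphi(x'),x-x'\rangle\ge\|y-y'\|^2+c|u-u'|^2\int_0^1|u'+\theta(u-u')|^\gamma d\theta\ge c'\|x-x'\|^{2+\gamma}$$
for some $c'>0$. So $\varphi$ is strictly convex on $C\cap B[0,r]$, $M$ is single valued, and the optimality conditions give (2.1) with $q=2+\gamma$. Moreover, $M(\nabla\varphi(x))=x$ for $x\in C$ near $0$, and in particular $M(0)=0$.

The points $(\pm u_n,y_n)$ are at distance $2|u_n|$, while their gradients are at distance $4|u_n|A(y_n)=O(|u_n|^{1+\gamma})$. This excludes larger orders. ∎

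For $\beta\ge2$, let $A_\beta(s,w):=(s-a(w))^2+b(w)$. Distinguishing the cases $a(w)\le s/2$ and $a(w)>s/2$, we find
$$A_\beta(s,w)\ge(s/2)^\beta\quad(0\le s\le1),\qquad\text{while}\qquad A_\beta(a(w),w)=a(w)^\beta.\tag{6.4}$$

**Example 6.2 (LICQ).** Take $y=(s,w)$ and $A=A_\beta(s,w)$ with $\beta\ge2$. In Lemma 6.1, use (6.4) and the boundary pairs with $s=a(w)$.

For $C=\{u^2\le s\}$ the lemma applies with $\gamma=2\beta$. There is one weakly active constraint, and the exponents $\frac1{1+2\beta}$ fill $(0,\frac15]$.

For $C=\{-s\le u\le s\}$ it applies with $\gamma=\beta$. The constraints are linear and satisfy LICQ, and the exponents $\frac1{1+\beta}$ fill $(0,\frac13]$.

**Example 6.3 (semidefinite constraints).** Take $y=(s,\sigma,w)$, $\beta\ge2$, and the nondegenerate constraint
$$\begin{pmatrix}s&u\\u&\sigma\end{pmatrix}\succeq0 .$$
For $A=A_\beta(s+\sigma,w)$, Lemma 6.1 applies with $\gamma=\beta$ and the pairs $s=\sigma=|u|=a(w)/2$. This gives $(0,\frac13]$.

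Now let $A=\sigma+A_\beta(s,w)$. On $C$ near $0$ we have $\sigma\le A$ and $s\le2A^{1/\beta}$, so
$$u^2\le s\sigma\le2A^{1+1/\beta}.$$
This yields both (6.2) and $A\ge c|u|^\gamma$ with $\gamma=\frac{2\beta}{\beta+1}$. For $s=a(w)$, $\sigma=b(w)$ and $u^2=s\sigma$, we have $A=2|u|^\gamma$. The tilt exponent is therefore $\frac{\beta+1}{3\beta+1}$, and these numbers fill $(\frac13,\frac37]$.

**Example 6.4 (MFCQ).** For any $\beta>0$, consider
$$\text{minimize }\ \tau+s^2+u^2b(s)\quad\text{subject to}\quad\tau\ge s^2,\qquad\tau\ge s^2-a(s)\pm u .$$
The $\tau$-direction verifies MFCQ at $0$. By (6.3) and $a(s)=O(s^4)$, the objective and the constraint functions are convex on a small ball $B[0,r]$. The origin is the only minimizer in this ball, so the minimizers for small tilts are near $0$.

These minimizers satisfy $|u|\le a(s)$. Otherwise, decreasing $|u|$ and $\tau$ by the same small amount would preserve feasibility and lower the tilted objective. They then also satisfy $\tau=s^2$.

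Let $x=(u,s,\tau)$ and $x'=(u',s',\tau')$ be minimizers for small tilts $v$ and $v'$, labeled so that $a(s)\ge a(s')$. Put $s_\theta:=s'+\theta(s-s')$. By the optimality conditions and (6.3),
$$\langle v-v',x-x'\rangle\ge\Delta:=(s-s')^2+(u-u')^2\int_0^1b(s_\theta)\,d\theta .$$
Since $\sqrt b$ is $1$-Lipschitz,
$$(|u-u'|/2)^\beta\le b(s)\le2b(s_\theta)+2(s-s')^2 .$$
Hence $|u-u'|^{2+\beta}\le2^{1+\beta}\Delta$. Also $|\tau-\tau'|\le|s-s'|$. The minimizers are therefore unique, and (2.1) holds with $q=2+\beta$.

On the other hand, the points $(\pm a(s),s,s^2)$ are the minimizers for the tilts
$$\big(\pm2a(s)b(s),\ 4s+a(s)^2b'(s),\ 0\big),$$
with multiplier $1$ on the first constraint and $0$ on the others. These points are at distance $2a(s)$, and the tilts are at distance $4a(s)^{1+\beta}$. So the tilt exponent is $\frac1{1+\beta}$, and these numbers fill $(0,1)$.

*Proof of Theorem II.* Theorem 5.1 excludes all other positive exponents in (a). Theorem 4.2 does so in (b) and (c), and Theorem 3.1 in (d) and (e). In (f) there is nothing to exclude. The examples above realize every listed value with at most four variables. In Examples 6.2–6.4 a rational exponent corresponds to a rational $\beta$, for which the data are polynomials. ∎
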